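# A saddle point proof of the ACG rejection bounds for the PKBD distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sablica, Hornik and Leydold (2023) determined the optimal rejection constant for sampling the Poisson Kernel-Based Distribution (PKBD) with angular central Gaussian (ACG) envelopes. They also bounded it and found its limit when the dimension $d$ and the concentration $\rho$ grow with $d(1-\rho)$ fixed. We give a short proof of these results for all $d\ge2$ and $0<\rho<1$. A completed square and the arithmetic-geometric mean inequality produce a saddle point of the density ratio. One order of optimization gives the known formula. The other gives a formula without singularities, from which the limits follow directly and which shows that the joint limit is also an upper bound in finite dimension. We further give a short convexity proof of the bound on inflection points behind their second sampler.

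**Keywords and phrases:** Rejection sampling, Poisson kernel, angular central Gaussian distribution, saddle point, spherical distributions.

## 1. Introduction

The PKBD of Golzy and Markatou (2020) is a model for directional data whose density involves no special functions. One way to simulate it is to draw from a simpler distribution and reject some of the draws. The mean number of draws per accepted point is the maximum of the ratio of the two densities, called the rejection constant (Devroye, 1986).

Kent, Ganeiber and Mardia (2018) used ACG proposals for a range of directional distributions, and Sablica, Hornik and Leydold (2023), henceforth SHL, applied them to the PKBD. The main result of SHL, their Theorems 3 and 4, consists of a formula for the optimal rejection constant, two-sided bounds, and a finite limit as $d\to\infty$ with $d(1-\rho)$ fixed. More recently, Power (2026a) bounded the cost of ACG proposals for the Bingham distribution. Sablica and Hornik (2026) gave a PKBD sampler that needs no rejection, quoting the asymptotics of the ACG constant from SHL. We know of no proof of the SHL results other than the original one.

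That proof first maximizes the density ratio over the sphere, by differentiation and a case distinction. The remaining minimization leads to a cubic equation, and its objective has the indeterminate forms $0/0$ as $\rho\to1$ and $1^\infty$ as $d\to\infty$. SHL therefore treat the joint limit, the two separate limits and the bound of order $\sqrt d$ by four different computations.

In this paper we reverse the order of optimization. At a fixed point of the sphere, the best envelope is given by the arithmetic-geometric mean (AM-GM) inequality, and a saddle point, found without differentiation, justifies the exchange. The four computations then reduce to comparing $(1+x/n)^n$ with $e^x$ in a single formula, which also gives stronger bounds.

Several ingredients have precedents. Kent, Ganeiber and Mardia (2018) complete a square to bound the linear exponent of the von Mises-Fisher density. Power (2026b) describes the tuning of the Ulrich-Wood sampler as a saddle point problem. Our change of variable views the sphere from the interior point $\rho\mu$, as in Lemma 1 of Sablica and Hornik (2026) and in Malmheden's chord construction (see Agranovsky, Khavinson and Shapiro, 2010). Certifying optimality by AM-GM is standard for ellipsoids of extremal volume (John, 1948; Ball, 1992). Two short calculations are taken over from SHL and are marked where they occur.

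The proofs are collected in Appendix A. They assume no result from the works above.

## 2. PKBD distribution

Let $d\ge2$ be an integer and let $\mu$ lie on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$. Relative to the uniform distribution on the sphere, the PKBD has density

$$f_{\mathrm{PKBD}}(x|\rho,\mu)=\frac{1-\rho^2}{\|x-\rho\mu\|^d}.$$

For $\rho=0$ this is the uniform distribution, which is itself an ACG distribution, so the optimal rejection constant is 1. In Section 3 we therefore assume $0<\rho<1$. Put

$$\lambda=\frac{2\rho}{1+\rho^2},\qquad s=\sqrt{1-\lambda^2}=\frac{1-\rho^2}{1+\rho^2}.$$

With $t=\mu'x$ we then have

$$1-\rho^2=\frac{2s}{1+s},\qquad \|x-\rho\mu\|^2=D(t):=1+\rho^2-2\rho t=\frac{2(1-\lambda t)}{1+s}.\tag{1}$$

## 3. Simulating with ACG envelopes

For a symmetric positive definite matrix $\Omega$, the ACG density is $f_{\mathrm{ACG}}(x|\Omega)=\det(\Omega)^{1/2}(x'\Omega x)^{-d/2}$. SHL take $\Omega=I-\beta\mu\mu'$ with $\beta<1$. The ratio $f_{\mathrm{PKBD}}/f_{\mathrm{ACG}}$ and the optimal rejection constant are then

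$$H(\beta,t)=\frac{1-\rho^2}{\sqrt{1-\beta}}\left(\frac{1-\beta t^2}{D(t)}\right)^{d/2},\qquad \mathcal R_{d,\rho}=\inf_{\beta<1}\,\max_{-1\le t\le1}H(\beta,t).$$

Formula (2) below is Theorem 3 of SHL, and formula (3) is its dual.

**Theorem 1.** *Let $d\ge2$, $0<\rho<1$, $\beta_\lambda=\lambda/(2-\lambda)$ and $w=d\rho^2(1-\rho^2)/2$. Then*

$$\mathcal R_{d,\rho}=\min_{\beta_\lambda\le\beta<1}F(\beta),\qquad F(\beta)=\frac{2s}{1+s}\,\frac1{\sqrt{1-\beta}}\left(\frac{1+s}{1+\sqrt{1-\lambda^2/\beta}}\right)^{d/2},\tag{2}$$

*and*

$$\mathcal R_{d,\rho}=\max_{0\le y\le\sqrt d}\left(1+\frac{1-y^2}{d-1}\right)^{(d-1)/2}\left(y+\sqrt{2w+\rho^4y^2}\right).\tag{3}$$

Replacing the first factor in (3) by $e^{(1-y^2)/2}$, and $\rho^4$ by 1, turns the maximum into

$$\Phi(w)=\sqrt2\,\sqrt{1+\sqrt{1+w^2}}\;e^{\frac12\left(1+w-\sqrt{1+w^2}\right)}.$$

Part (a) of the next theorem bounds the effect of these replacements. Parts (b) and (c) contain Theorem 4 of SHL.

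**Theorem 2.** *Let $d\ge2$ and $0<\rho<1$, and let $w$ be as in Theorem 1.*

*(a) We have $\rho^{5/2}\,\Phi(w)\le\mathcal R_{d,\rho}\le\Phi(w)\le\Phi(d(1-\rho))$.*

*(b) Define*

$$Z(u)=\frac{2s}{1+s}\,\frac1{\sqrt{u-1}}\left(\frac{1+s}{1+\sqrt{1-u\lambda^2}}\right)^{d/2},\qquad v_{d,\lambda}=\frac{ds^2}{1+\sqrt{1+d(d+2)s^2}},$$

*as well as $\tilde v=\max(v_{d,\lambda},1-\lambda)$ and $\tilde u=(1-\tilde v^2)/\lambda^2$. Then*

$$Z(\tilde u)\le\mathcal R_{d,\rho}\le\sqrt{\tilde u}\,Z(\tilde u).$$

*(c) If $\rho\to1-$ and $d(1-\rho)\to\omega\in[0,\infty)$, then both $\mathcal R_{d,\rho}$ and $Z(\tilde u)$ tend to $\Phi(\omega)$.*

Since $\Phi$ is increasing, the limit $\Phi(\omega)$ bounds the rejection constant on the whole region $d(1-\rho)\le\omega$. Propositions 2 and 3 and Theorem 5 of SHL also follow.

**Corollary 1.** *Let $d\ge2$ and $0<\rho<1$.*

*(a) For fixed $d$, $\mathcal R_{d,\rho}\sim(1+\rho)\sqrt{(1+\rho^2)/2}\to2$ as $\rho\to1-$.*

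*(b) We have*

$$\mathcal R_{d,\rho}\le1+\rho^2+\sqrt{ed}\,\rho\sqrt{1-\rho^2}\le\sqrt{2ed}\,\frac{(1+\rho)\sqrt{1+\rho^2}}2\le2\sqrt{ed}.$$

*(c) For fixed $\rho$, $\mathcal R_{d,\rho}$ increases with $d$, and $\mathcal R_{d,\rho}/\sqrt d\to\sqrt e\,\rho\sqrt{1-\rho^2}$ as $d\to\infty$.*

The first inequality in (b) gives $\mathcal R_{d,\rho}\le2+\frac12\sqrt{ed}$. By (c) with $\rho^2=1/2$, the coefficient of $\sqrt d$ cannot be lowered. This removes the asymptotic factor of 4 that SHL note in their worst case bound.

The saddle point also identifies the best envelope. The first assertion below is Proposition 1 of SHL. The second shows that nothing is lost by their restriction on $\Omega$.

**Proposition 1.** *Let $d\ge2$ and $0<\rho<1$. The minimizer $\beta^*$ in (2) is unique, and it is the only root in $(\beta_\lambda,1)$ of the cubic*

$$C_{d,\lambda}(\beta)=\bigl(2\beta+d(1-\beta)\bigr)^2(\beta-\lambda^2)-d^2\beta(1-\beta)^2.$$

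*Moreover, no symmetric positive definite $\Omega$ has a rejection constant below $\mathcal R_{d,\rho}$.*

## 4. Simulating from projected Saw distributions

The second sampler of SHL follows Saw (1978) and Ulrich (1984) in drawing $t=\mu'x$ first. On $(-1,1)$, the density of $t$ is proportional to

$$f_{d,\lambda}(t)=(1-\lambda t)^{-d/2}(1-t^2)^{(d-3)/2}.$$

Adaptive rejection sampling requires the following information on its shape, which is Theorem 7 of SHL. They obtain part (4) by locating the roots of a quartic, separately for $3<d<6$ and $d\ge6$, with Descartes' rule of signs in the second case. A single convexity argument covers both cases.

**Theorem 3.** *Let $d\ge2$, $0\le\lambda<1$, $L=2\log f_{d,\lambda}$ and $\Delta=(d-3)^2-d(d-6)\lambda^2$. The following hold on $(-1,1)$.*

1. *For $\lambda=0$, $L$ is convex with minimum at $0$ if $d<3$, constant if $d=3$, and concave with maximum at $0$ if $d>3$.*
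2. *For $d<3$, the minimum of $L$ is at $d\lambda/(d-3-\sqrt\Delta)$. For $d>3$, its maximum is at $d\lambda/(d-3+\sqrt\Delta)$.*
3. *For $d\le3$ and $\lambda>0$, $L$ is strictly convex.*
4. *For $d>3$ and $\lambda>0$, $L$ has at most two inflection points.*

## 5. Conclusions

The ratio of the PKBD density to the ACG densities used by SHL has a saddle point, so the optimal rejection constant is both a minimum and a maximum. The minimum is the formula of SHL. The maximum is easier to estimate. It gives their three limits and their bound of order $\sqrt d$ without any expansion of the optimal parameter, and it determines the constant up to a factor $\rho^{5/2}$ in every dimension $d\ge2$.

## Appendix A: Proofs

**Proof of Theorem 1.** *Maximum over $t$.* For $\beta_\lambda\le\beta\le1$ put

$$v=\sqrt{1-\lambda^2/\beta},\qquad \tau=(1-v)/\lambda.$$

As $\beta$ runs from $\beta_\lambda$ to 1, $v$ increases from $1-\lambda$ to $s$, and $\tau$ decreases from 1 to $\rho$. From $\beta=\lambda^2/(1-v^2)$ we get $\beta\tau=\lambda/(1+v)$ and $\beta\tau^2=(1-v)/(1+v)$. Hence

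$$1-\beta t^2=\frac{2(1-\lambda t)}{1+v}-\beta(t-\tau)^2.$$

Dividing by $D(t)$ and using (1) shows that

$$\max_{-1\le t\le1}H(\beta,t)=H(\beta,\tau)=F(\beta),\qquad\beta_\lambda\le\beta<1.\tag{4}$$

*Minimum over $\beta$.* Let $\beta<1$ and $0\le t\le1$. The number $1-\beta t^2$ is the sum of $(1-\beta)t^2$ and $d-1$ copies of $(1-t^2)/(d-1)$. AM-GM for these $d$ terms gives

$$H(\beta,t)\ge G(t):=\left(\frac d{d-1}\,\frac{1-t^2}{D(t)}\right)^{(d-1)/2}\sqrt d\;\frac{(1-\rho^2)\,t}{\sqrt{D(t)}},\tag{5}$$

with equality exactly when $(d-1)(1-\beta)t^2=1-t^2$.

*The saddle point.* As a function of $\beta\in[\beta_\lambda,1]$, the expression

$$(d-1)(1-\beta)\tau^2-(1-\tau^2)\tag{6}$$

is continuous, positive at $\beta_\lambda$ and negative at 1. Let $\beta^*\in(\beta_\lambda,1)$ be a zero, and let $\tau^*\in(\rho,1)$ be the corresponding value of $\tau$. By (4) and (5), for all $\beta<1$ and $0\le t\le1$,

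$$G(t)\le H(\beta^*,t)\le H(\beta^*,\tau^*)=G(\tau^*)\le H(\beta,\tau^*).\tag{7}$$

Thus no $\beta<1$ has a smaller rejection constant than $\beta^*$, and (2) follows from (4). The same chain shows that $\mathcal R_{d,\rho}=\max_{\rho\le t\le1}G(t)$.

*Change of variable.* Let $c=(t-\rho)/\sqrt{D(t)}$, the cosine of the angle between $x-\rho\mu$ and $\mu$. It ranges over $[0,1]$ as $t$ ranges over $[\rho,1]$. The identities

$$D(t)=(t-\rho)^2+(1-t^2)=(1-\rho t)^2+\rho^2(1-t^2),\qquad(1-\rho^2)t=(t-\rho)+\rho(1-\rho t)$$

give

$$\frac{1-t^2}{D(t)}=1-c^2,\qquad\frac{(1-\rho^2)\,t}{\sqrt{D(t)}}=c+\rho\sqrt{1-\rho^2+\rho^2c^2}.$$

Inserting these in $G$ and writing $y=c\sqrt d$ yields (3). ∎

**Proof of Theorem 2.** (a) Since $1+x\le e^x$ and $\rho<1$, the function maximized in (3) is at most

$$e^{(1-y^2)/2}\left(y+\sqrt{2w+y^2}\right).\tag{8}$$

The logarithmic derivative of (8) is $(2w+y^2)^{-1/2}-y$. It decreases on $[0,\infty)$ and vanishes at the point $y_0\in(0,1)$ with $y_0^2=\sqrt{1+w^2}-w$. As $y_0^{-2}=\sqrt{1+w^2}+w$, the maximum of (8) is

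$$e^{(1-y_0^2)/2}\,(y_0+1/y_0)=\Phi(w).$$

Because (8) increases with $w$, so does $\Phi$. Since $w\le d(1-\rho)$, both upper bounds follow.

For the lower bound, take $y=y_0$ in (3). The second factor is at least $\rho^2$ times the second factor of (8). For the first factor, note that $h=1-y_0^2$ lies between $0$ and $\min(1,w)$, so that $h^2\le w\le(d-1)(1-\rho^2)$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we get

$$\left(1+\frac h{d-1}\right)^{(d-1)/2}\ge e^{h/2}\,e^{-h^2/(4(d-1))}\ge e^{h/2}\,e^{(\rho^2-1)/4}\ge\rho^{1/2}\,e^{h/2}.$$

The product of the two factors is therefore at least $\rho^{5/2}\Phi(w)$.

(b) This step follows SHL. With $u=1/\beta>1$ we have $F(\beta)=\sqrt u\,Z(u)$. By (2), it suffices to show that $\tilde u$ minimizes $Z$ on $(1,1/\beta_\lambda]$. In terms of $v=\sqrt{1-u\lambda^2}\in[1-\lambda,s)$, the function $Z^{-2}$ is a positive multiple of $(s^2-v^2)(1+v)^d$. Its derivative has the sign of $ds^2-2v-(d+2)v^2$. On $[0,s]$ this decreases from a positive to a negative value, and it vanishes at $v_{d,\lambda}$. Hence $Z^{-2}$ is largest on $[1-\lambda,s)$ at $\tilde v$, as required.

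(c) Here $w=d(1-\rho)\cdot\rho^2(1+\rho)/2\to\omega$, so $\mathcal R_{d,\rho}\to\Phi(\omega)$ by (a). Since $1<\tilde u\le1/\beta_\lambda\to1$, part (b) gives the same limit for $Z(\tilde u)$. ∎

**Proof of Corollary 1.** Part (a) is Theorem 2(c) with $\omega=0$, because $\Phi(0)=2$.

For (b), the function maximized in (3) is at most $e^{(1-y^2)/2}\bigl((1+\rho^2)y+\sqrt{2w}\bigr)$, and $ye^{(1-y^2)/2}\le1$. Together with the choice $y=0$ in (3), this gives

$$\left(1+\frac1{d-1}\right)^{(d-1)/2}\sqrt{2w}\le\mathcal R_{d,\rho}\le1+\rho^2+\sqrt{2ew}.\tag{9}$$

The right-hand side is the first bound in (b). Since $\sqrt{ed}\ge2$, it is at most $\frac12\sqrt{ed}\,(1+\rho)^2$. The other two bounds follow from $1+\rho\le\sqrt{2(1+\rho^2)}\le2$.

The limit in (c) follows on dividing (9) by $\sqrt d$. Monotonicity follows from (2), where the base of the power exceeds 1 and does not depend on $d$. ∎

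**Proof of Proposition 1.** By the equality condition in (5), the last inequality in (7) is strict for $\beta\ne\beta^*$. So the minimizer is unique. Every zero of (6) was shown to be a minimizer, hence $\beta^*$ is the only zero. Multiplying (6) by $\beta(1+v)$ and using $\beta\tau^2=(1-v)/(1+v)$, we see that (6) vanishes exactly when

$$\bigl(2\beta+d(1-\beta)\bigr)v=d(1-\beta).$$

Both sides are positive on $(\beta_\lambda,1)$. Squaring and multiplying by $\beta$ thus gives the equivalent equation $C_{d,\lambda}(\beta)=0$.

Now let $\Omega$ be symmetric positive definite, and let $X$ be uniform on $\{x\in\mathbb S^{d-1}:\mu'x=\tau^*\}$. The eigenvalues of $S=\mathbb E(XX')$ are $\tau^{*2}$ and $d-1$ copies of $(1-\tau^{*2})/(d-1)$. AM-GM for the eigenvalues of $S^{1/2}\Omega S^{1/2}$ gives

$$\mathbb E(X'\Omega X)=\operatorname{tr}(\Omega S)\ge d\,(\det\Omega\,\det S)^{1/d}.$$

Hence some $x\in\mathbb S^{d-1}$ with $\mu'x=\tau^*$ satisfies

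$$\frac{f_{\mathrm{PKBD}}(x|\rho,\mu)}{f_{\mathrm{ACG}}(x|\Omega)}\ge\frac{(1-\rho^2)\,d^{d/2}\sqrt{\det S}}{D(\tau^*)^{d/2}}=G(\tau^*)=\mathcal R_{d,\rho}.\qquad∎$$

**Proof of Theorem 3.** For $\lambda=0$ we have $L(t)=(d-3)\log(1-t^2)$, which gives part (1) and this case of part (2). Let $\lambda>0$. Differentiating twice gives

$$(1-\lambda t)^2L''(t)=d\lambda^2-(d-3)\left[\left(\frac{1-\lambda t}{1+t}\right)^2+\left(\frac{1-\lambda t}{1-t}\right)^2\right].\tag{10}$$

This is positive for $d\le3$, which proves part (3). The functions

$$\frac{1-\lambda t}{1+t}=\frac{1+\lambda}{1+t}-\lambda,\qquad\frac{1-\lambda t}{1-t}=\frac{1-\lambda}{1-t}+\lambda$$

are positive and strictly convex on $(-1,1)$, and hence so are their squares. For $d>3$, the function (10) is therefore strictly concave and has at most two zeros. This proves part (4).

For part (2) we use, as SHL do, that $L'$ has the sign of $Q(t)=(d-6)\lambda t^2-2(d-3)t+d\lambda$. For $d\ne3$, the values $Q(\pm1)=\mp2(d-3)(1\mp\lambda)$ have opposite signs. So $Q$ has exactly one zero in $(-1,1)$, which is the minimum point of $L$ if $d<3$ and the maximum point if $d>3$. Its reciprocal is the root of larger modulus of $d\lambda z^2-2(d-3)z+(d-6)\lambda$. That root is $(d-3\pm\sqrt\Delta)/(d\lambda)$, where the sign is that of $d-3$. ∎
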